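# Imposing convexity by sampled curvature constraints: A one-sided Poincaré inequality and sharp rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible form with $n$ linear parameters can be made approximately convex by requiring nonnegative curvature at $t$ random points, each in one random direction. We determine how far from convex the fitted function can remain. The main tool is a one-sided Poincaré inequality: on any convex body in $R^r$ and for every $1\le p\le\infty$, the $L^p$ distance from a $C^2$ function to the convex functions is at most a constant times the $L^p$ norm of the negative part of its smallest Hessian eigenvalue. For fixed $r\ge2$, uniform sampling and $t\ge n\ge2$, the worst expected distance over all forms with a given bound on the Hessian is of exact order $(n/t)^\alpha$, with an explicit exponent for every $p$. In $L^1$ the exponent is $\min\{1,2/(r-1)\}$. One random direction gives the same worst-case order as a constraint on the whole Hessian if and only if $r\le3$.

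## 1. Introduction

Convexity of a regression function amounts to infinitely many inequalities, one for every point and direction. Ermoliev, Keyzer and Norkin (2002, section 3) handle such restrictions by drawing points and directions at random and retaining only the inequalities drawn. They show that the resulting feasible sets converge for a fixed functional form. We ask what a finite sample achieves: how close is the fitted function to a convex one?

The theory of constraint sampling offers two kinds of guarantee. The first says that, with $n$ parameters and $t$ draws, a fresh constraint is violated with probability about $n/t$ (de Farias and Van Roy, 2004; Calafiore and Campi, 2005). By itself this gives no distance. The second converts that probability into a bound on the largest violation, assuming that the constraints are Lipschitz in their index (Kanamori and Takeda, 2012; Mohajerin Esfahani et al., 2015). With $r$ regressors, our index has dimension $2r-1$. This route therefore needs bounded third derivatives and gives the rate $(n/t)^{1/(2r-1)}$.

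To do better, one needs to know that a function with little negative curvature *on average* is close to a convex function. For monotonicity on a cube, the corresponding directed Poincaré inequalities are due to Ferreira Pinto (2023, 2024). For convexity, the stability theorems known to us start from a uniform bound on the defect (Hyers and Ulam, 1952), or from the integral of the worst defect over all chords centered at a point (van Hintum et al., 2023). Oberman (2013) bounds the negative curvature that remains when a deterministic set of directions is checked everywhere. We know of no inequality for convexity in several variables that uses only an integral of the negative curvature.

*Overview*

We prove such an inequality for all dimensions and all $L^p$ norms (Theorem 3.1). For forms with bounded Hessian it leads to matching upper and lower bounds on the worst-case effect of constraint sampling (Theorems 5.1 and 5.2). Every exponent obtained is at least twice $1/(2r-1)$, and no third derivatives are needed.

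The proof borrows three ideas. Convexity constraints are dual to mean-preserving spreads, as in Rochet and Choné (1998); see also Bołbotowski and Bouchitté (2024). Such spreads can be regularized by entropy (Henry-Labordère, 2019; Nutz and Wiesel, 2024). Finally, mass moving along segments can be estimated from the nearer end, as Santambrogio (2009) does for ordinary transport, building on McCann (1997). The new step is Lemma 3.1, which supplies this last estimate when mass is split and no transport map exists.

Section 2 states the problem. Section 3 proves the inequality, and section 4 expresses it in terms of the probability of violation. Section 5 derives the rates and shows that they are sharp. Section 6 discusses what remains open.

## 2. Introducing the problem

*Sampled curvature constraints*

Let $X\subset R^r$ be a convex body, that is, a compact convex set with interior points, and let $D$ be its diameter. We write $|E|$ for the volume of $E$, and $C^2(X)$ for the functions that are twice continuously differentiable near $X$. Define

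$$d_p(f)=\inf\{\|f-g\|_{L^p(X)}: g\text{ convex on }X\},\qquad \kappa_f(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}.$$

The flexible form is $H(x,\beta)=\sum_{j=1}^n\beta_jh_j(x)$, with $h_j\in C^2(X)$.

**Assumption M (model).**

(a) The parameter $\beta$ ranges over a compact convex set $A\subset R^n$, and $H(\cdot,\beta)$ is convex for some $\beta\in A$.

(b) The operator norm of $\nabla_x^2H$ is at most $M$ on $X\times A$.

(c) The risk function $F$ is continuous and strictly convex on $A$, and does not depend on the sampled constraints. ◊

Some bound like (b) is needed, because a sharp concave kink can be rounded off within a set of arbitrarily small volume.

**Assumption S (sampling).** We have $r\ge2$. The points $x^1,x^2,\dots$ are uniform on $X$, the directions $\ell^1,\ell^2,\dots$ are uniform on the unit sphere, and all are independent. ◊

We compare two schemes. The feasible set $B^t$ consists of those $\beta\in A$ that satisfy, for all $i\le t$,

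- in the *directional scheme*, $\ \ell^i\cdot\nabla_x^2H(x^i,\beta)\ell^i\ge0$;
- in the *matrix scheme*, $\ \nabla_x^2H(x^i,\beta)$ is positive semidefinite.

The estimator $\beta^t$ minimizes $F$ on $B^t$. In either scheme, $V(f)$ denotes the probability that $f$ violates a freshly drawn constraint.

*Three ways of escaping the sample*

The following examples motivate the exponent and are made precise in section 5. Write $x=(x_1,x_\perp)$ and $m=(r-1)/2$.

(i) *A rounded kink* has curvature $-1$ across a slab of width $\varepsilon$. Both $d_p$ and $V$ are of order $\varepsilon$.

(ii) *A flat saddle* $|x_\perp|^2-\varepsilon x_1^2$ also has $d_p$ of order $\varepsilon$. A random direction detects it with probability of order $\varepsilon^m$. Belovs et al. (2020) exploit nearly flat directions in a similar way to obtain lower bounds for convexity testing.

(iii) *Confinement to a tube* of radius $\sqrt\varepsilon$ around the $x_1$-axis is possible for either example without increasing the order of the Hessian. It multiplies $V$ by $\varepsilon^m$ and $d_p$ by $\varepsilon^{m/p}$.

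Accordingly, put $q=\max\{1,m\}$ in the directional scheme and $q=1$ in the matrix scheme, and let

$$\alpha=\min\Big\{\frac1q,\ \frac{1+m/p}{q+m}\Big\}.\tag{2.1}$$

The main values of $\alpha$ are as follows.

| Scheme | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| Matrix, or directional with $r\le3$ | $1$ | $(r+3)/(2r+2)$ | $2/(r+1)$ |
| Directional, $r=4$ | $2/3$ | $7/12$ | $1/3$ |
| Directional, $r\ge5$ | $2/(r-1)$ | $2/(r-1)$ | $1/(r-1)$ |

## 3. Distance to convexity on the basis of negative curvature

This section involves no sampling and allows any $r\ge1$. We write $p^*$ for the exponent conjugate to $p$.

*Mass moving along segments*

**Lemma 3.1 (density at intermediate times).** *Let $\pi:R^r\times R^r\to[0,\infty)$ be Borel and integrable, with marginals $\mu(x)=\int\pi(x,y)dy$ and $\nu(y)=\int\pi(x,y)dx$. Assume that*

$$\pi(x,y)\pi(\tilde x,\tilde y)\le\pi(x,\tilde y)\pi(\tilde x,y)\quad\text{whenever }y-\tilde y=-c(x-\tilde x)\text{ for some }c>0.\tag{3.1}$$

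*For $0<s<1$, let $\omega_s$ be the density of the image of $\pi$ under $(x,y)\mapsto(1-s)x+sy$. Then, for $1<p<\infty$,*

$$\|\omega_s\|_{p^*}\le\min\{s^{-r/p}\|\nu\|_{p^*},\ (1-s)^{-r/p}\|\mu\|_{p^*}\}.$$

**Proof.** Condition (3.1) is symmetric in the two arguments of $\pi$, so it suffices to prove the first bound. Put $y_z(x)=(z-(1-s)x)/s$ and

$$I(z)=\int\pi(x,y_z(x))dx=s^r\omega_s(z).$$

This is finite for almost every $z$. Fix $z$ with $0<I(z)<\infty$. Draw $x$ and $\tilde x$ independently from the density $\pi(x,y_z(x))/I(z)$, and define

$$R(x,\tilde x)=\frac{\pi(x,y_z(\tilde x))}{\pi(x,y_z(x))},\qquad N(\tilde x)=\frac{\nu(y_z(\tilde x))}{I(z)}.$$

Then $E[R(x,\tilde x)\mid\tilde x]\le N(\tilde x)$, and (3.1) gives $R(x,\tilde x)R(\tilde x,x)\ge1$. For $0<\gamma\le1$, Jensen's inequality, exchangeability and the inequality of arithmetic and geometric means yield

$$EN^\gamma\ge ER^\gamma=\tfrac12E\big[R(x,\tilde x)^\gamma+R(\tilde x,x)^\gamma\big]\ge1.$$

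For $\gamma>1$ we have $EN^\gamma\ge(EN)^\gamma\ge1$ as well. Hence, for every $\gamma>0$,

$$I(z)^{1+\gamma}\le\int\pi(x,y_z(x))\,\nu(y_z(x))^\gamma dx.$$

Integration over $z$, with $dz=s^rdy$ for fixed $x$, gives $s^{r\gamma}\int\omega_s^{1+\gamma}\le\int\nu^{1+\gamma}$. Take $\gamma=p^*-1$. □

*A smoothed convex envelope*

We next construct mean-preserving spreads that satisfy (3.1). Fix $1<p<\infty$ and $0<\theta<1$. Let $\mathcal U$ be the set of real Borel functions in $L^p(X)$ that are bounded below. For $u\in\mathcal U$ and $x\in\operatorname{int}X$, put

$$\Lambda_u(\xi)=\theta\log\Big(\frac1{|X|}\int_Xe^{(\xi\cdot y-u(y))/\theta}dy\Big),\qquad g_u(x)=\sup_{\xi\in R^r}\{\xi\cdot x-\Lambda_u(\xi)\}.$$

The function $g_u$ is convex and increases with $u$. Taking $\xi=0$ shows that $g_u\ge\inf u$.

**Lemma 3.2 (properties of the smoothed envelope).**

(a) *If $E\subseteq X$ is a convex body with centroid $x$, then*
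$$g_u(x)\le\frac1{|E|}\int_Eu+\theta\log\frac{|X|}{|E|}.$$

(b) *The function $g_u$ is differentiable, and*
$$k(x,y)=|X|^{-1}\exp\big\{[g_u(x)+\nabla g_u(x)\cdot(y-x)-u(y)]/\theta\big\}$$
*is, for each $x$, a bounded probability density on $X$ with mean $x$. Moreover, $\int k(x,y)u(y)dy\le g_u(x)$.*

(c) *If $u+v\in\mathcal U$, then $g_{u+v}(x)\le g_u(x)+\int k(x,y)v(y)dy$. For bounded $v$, the two sides differ by at most $\|v\|_\infty^2/(2\theta)$.*

**Proof.** For (a), restrict the integral in $\Lambda_u$ to $E$ and apply Jensen's inequality. In particular, $g_u$ is finite on $\operatorname{int}X$.

The function $\Lambda_u$ is smooth and strictly convex, its Hessian being a positive multiple of a nonsingular covariance matrix. Its conjugate $g_u$ is therefore differentiable on $\operatorname{int}X$, and the supremum is attained at $\xi=\nabla g_u(x)$, where $\nabla\Lambda_u(\xi)=x$ (Rockafellar, 1970, sections 23 and 26). Thus $k(x,\cdot)$ has mass one and mean $x$. It is bounded because $u$ is bounded below. Finally,

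$$g_u(x)-\int ku\,dy=\theta\int k\log(|X|k)\,dy\ge0,$$

which proves (b).

For (c), we have for every $\eta\in R^r$

$$(\xi+\eta)\cdot x-\Lambda_{u+v}(\xi+\eta)=g_u(x)-\theta\log\int k(x,y)e^{[\eta\cdot(y-x)-v(y)]/\theta}dy.$$

By Jensen's inequality the right side is at most $g_u(x)+\int kv\,dy$. At $\eta=0$, Hoeffding's lemma shows that it is at least this value minus $\|v\|_\infty^2/(2\theta)$. □

*The inequality*

**Theorem 3.1 (one-sided Poincaré inequality).** *For every convex body $X\subset R^r$, every $1\le p\le\infty$ and every $f\in C^2(X)$,*

$$d_p(f)\le2^{r/p-1}D^2\,\|\kappa_f\|_p.\tag{3.2}$$

**Proof.** For $p=\infty$, add $\frac12\|\kappa_f\|_\infty|x-x_0|^2$ to $f$, with any $x_0\in X$. The case $p=1$ follows from $d_1\le|X|^{1-1/p}d_p$ by letting $p\downarrow1$. So let $1<p<\infty$.

*Step 1: an auxiliary minimization.* On $\mathcal U$, consider

$$J(u)=\int_X(f-g_u)_+^p+\int_X(u-f)_+^p.$$

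Since $J(\max\{u,f\})\le J(u)$, it suffices to minimize over the closed convex set $\{u\in L^p:u\ge f\}$, on which $J$ is coercive. By Lemma 3.2(c) and boundedness of $k(x,\cdot)$, the map $u\mapsto g_u(x)$ is concave and upper semicontinuous in $L^p$. Hence $J$ is convex and, by Fatou's lemma, lower semicontinuous. By reflexivity it has a minimizer $u\ge f$, which also minimizes $J$ on all of $\mathcal U$.

Put $a=(f-g_u)_+$, $b=u-f$, $\mu=a^{p-1}$ and $\nu=b^{p-1}$. Note that $a$ is bounded. For bounded $v$, Lemma 3.2(c) permits differentiation of $J(u+\tau v)$ at $\tau=0$. This gives

$$\int\nu(y)v(y)dy=\iint\mu(x)k(x,y)v(y)\,dy\,dx.$$

Therefore $\pi(x,y)=\mu(x)k(x,y)$, extended by zero outside $\operatorname{int}X\times X$, has marginals $\mu$ and $\nu$ almost everywhere.

It also satisfies (3.1). If the left side of (3.1) is positive, its ratio to the right side is

$$\exp\{(\nabla g_u(x)-\nabla g_u(\tilde x))\cdot(y-\tilde y)/\theta\}.$$

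This is at most one, because $\nabla g_u$ is monotone.

*Step 2: the minimum value.* Write $J=J(u)$. Lemma 3.2(b) gives $\int u\nu\le\int g_u\mu$, so

$$J=\int(f-g_u)\mu+\int(u-f)\nu\le\iint[f(x)-f(y)]\,\pi(x,y)\,dx\,dy.$$

Since $k(x,\cdot)$ has mean $x$, we may add $\nabla f(x)\cdot(y-x)$ inside the brackets. By Taylor's formula,

$$f(x)+\nabla f(x)\cdot(y-x)-f(y)\le D^2\int_0^1(1-s)\,\kappa_f((1-s)x+sy)\,ds.$$

Consequently,

$$J\le D^2\|\kappa_f\|_p\int_0^1(1-s)\|\omega_s\|_{p^*}ds.$$

Both $\|\mu\|_{p^*}$ and $\|\nu\|_{p^*}$ are at most $J^{1/p^*}$. Hence Lemma 3.1 gives $\|\omega_s\|_{p^*}\le2^{r/p}J^{1/p^*}$ for all $s$, and

$$J^{1/p}\le2^{r/p-1}D^2\|\kappa_f\|_p.\tag{3.3}$$

This bound does not depend on $\theta$.

*Step 3: a convex approximation.* Let $x_0$ be the centroid of $X$, and define the convex function $g(x)=g_u((1-\theta)x+\theta x_0)$. By Lemma 3.2(a) with $E=(1-\theta)x+\theta X$, and by the definition of $a$,

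$$(g-f)_+(x)\le\frac1{|X|}\int_Xb((1-\theta)x+\theta z)dz+\delta_\theta,$$

$$(f-g)_+(x)\le a((1-\theta)x+\theta x_0)+\delta_\theta,$$

where $\delta_\theta=\theta D\|\nabla f\|_\infty+r\theta\log(1/\theta)$. By Minkowski's inequality and a change of variables, the first terms on the right have $L^p$ norms at most $(1-\theta)^{-r/p}\|b\|_p$ and $(1-\theta)^{-r/p}\|a\|_p$. As $J=\|a\|_p^p+\|b\|_p^p$, we obtain

$$d_p(f)\le(1-\theta)^{-r/p}J^{1/p}+2|X|^{1/p}\delta_\theta.$$

Insert (3.3) and let $\theta\to0$. □

Lions (1998) represents the cone dual to the convex functions by positive semidefinite matrices of measures. Theorem 3.1 shows that these multipliers can be chosen as integrable as the element they represent.

**Corollary 3.1 (multipliers of the curvature constraint).** *Let $1\le p<\infty$, and let $\phi\in L^{p^*}(X)$ satisfy $\int\phi g\ge0$ for all convex $g\in L^p(X)$. Then there is a field $\Sigma$ of positive semidefinite matrices with*

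$$\int_X\phi f=\int_X\operatorname{tr}(\Sigma\nabla^2f)\ \text{ for all }f\in C^2(X),\qquad\|\operatorname{tr}\Sigma\|_{p^*}\le2^{r/p-1}D^2\|\phi\|_{p^*}.$$

**Proof.** Since $\phi$ annihilates affine functions, $\nabla^2f\mapsto-\int\phi f$ is a well-defined linear functional. Its value is at most $\|\phi\|_{p^*}d_p(f)$. By (3.2), it is dominated by the sublinear functional

$$Q\mapsto2^{r/p-1}D^2\|\phi\|_{p^*}\,\|(-\lambda_{\min}(Q))_+\|_p$$

on symmetric matrix fields in $L^p$. By the Hahn–Banach theorem it has a dominated extension $Q\mapsto-\int\operatorname{tr}(\Sigma Q)$. Testing with positive semidefinite $Q$ shows that $\Sigma$ is positive semidefinite. Testing with $Q=-vI$, $v\ge0$, gives the norm bound. □

For example, if $g$ is the least squares convex fit to $y\in L^2(X)$, the corollary applies to $\phi=g-y$.

## 4. Distance to convexity on the basis of the violation probability

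From now on $r\ge2$, and $c,C$ denote positive constants that depend only on $r$, $p$ and $X$. We write $\asymp$ for equality up to such constants. Let $\check f$ be the convex envelope of $f$ on $X$, and put $e(f)=\sup_X(f-\check f)$.

Theorem 3.1 will settle the case $p\le q$. For larger $p$ we need a uniform bound and a way to interpolate.

**Lemma 4.1 (uniform bound).** *If $f\in C^2(X)$ and $\|\nabla^2f\|\le1$ on $X$, then $e(f)^{q+m}\le C\int_X\kappa_f^q$.*

**Proof.** By Carathéodory's theorem and induction on the number of points, $e(f)$ is at most $r$ times the largest excess of $f$ over one of its chords. That excess is at most twice the largest excess at the midpoint of a chord. To see this, take the point of largest excess and use the subchord centered there that reaches the nearer endpoint.

It therefore suffices to consider a segment $\sigma(s)=\sigma(0)+sv$ in $X$, with $0\le s\le L$ and $|v|=1$, and to bound its midpoint excess

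$$\Delta=-\int_0^LT(s)(f\circ\sigma)''(s)ds,\qquad T(s)=\tfrac12\min\{s,L-s\}.$$

Put $L_j=2^{-|j|}L$ for integers $j$. Take a smooth dyadic partition $\sum_j\psi_j^2=1$ of $(0,L)$. Here $\psi_j$ is supported in an interval $I_j$ whose length and distance to $\{0,L\}$ are both $\asymp L_j$, and $|\psi_j^{(i)}|\le CL_j^{-i}$ for $i\le2$. Then $\Delta=\sum_j\Delta_j$, where $\Delta_j$ is defined with $T\psi_j^2$ in place of $T$.

Fix $j$, and put $\zeta=\psi_j\sqrt T$ and $G=\zeta^2$. Then $|\zeta|\le CL_j^{1/2}$ and $|\zeta'|\le CL_j^{-1/2}$. The distribution $G''$ is a measure of total variation at most $C$, and $\Delta_j=-\int f(\sigma)G''$.

We now move the segment inward. For $z\in X$ and $0<\tau\le\frac12$, define

$$\tilde\sigma=(1-\tau)\sigma+\tau z,\quad\tilde v=(1-\tau)v,\quad\delta=\sigma-\tilde\sigma,\quad\eta=\zeta'\delta-\tfrac12\zeta\delta',\quad Q=\nabla^2f(\tilde\sigma).$$

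Then $\int|\eta|^2ds\le C\tau^2$. Since $\delta$ is affine in $s$, we have $G''\delta=(2\zeta\eta)'$. Insert the expansion $f(\sigma)=f(\tilde\sigma)+\delta\cdot\nabla f(\tilde\sigma)+O(\tau^2)$ and integrate by parts:

$$\begin{aligned}\Delta_j&\le\int\big[-\zeta^2\,\tilde v\cdot Q\tilde v+2\zeta\,\eta\cdot Q\tilde v\big]ds+C\tau^2\\&=\int\big[-(\zeta\tilde v-\eta)\cdot Q(\zeta\tilde v-\eta)+\eta\cdot Q\eta\big]ds+C\tau^2\\&\le CL_j\int_{I_j}\kappa_f(\tilde\sigma(s))ds+C\tau^2.\end{aligned}$$

Fix a ball in $X$, and average over $z$ in its central section orthogonal to $v$. The points $\tilde\sigma(s)$, $s\in I_j$, then uniformly fill a cylinder in $X$ of volume at least $cL_j\tau^{2m}$. With $K=\int_X\kappa_f^q$, Hölder's inequality gives

$$\Delta_j\le CL_j^2\Big(\frac K{L_j\tau^{2m}}\Big)^{1/q}+C\tau^2.$$

Suppose that $\Delta_j>0$. Since $\Delta_j\le CD^2$, we can take $\tau^2=c\Delta_j$ with $c$ so small that $\tau\le\frac12$ and the last term is at most $\Delta_j/2$. It follows that $\Delta_j^{q+m}\le CL_j^{2q-1}K$. As $2q-1>0$, summation over $j$ gives $\Delta\le CK^{1/(q+m)}$. □

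Hölder's inequality does not interpolate between $d_q$ and $e$ directly, because the two distances may be attained by different convex functions. The next lemma overcomes this.

**Lemma 4.2 (interpolation).** *For continuous $f$ on $X$ and $q\le p<\infty$,*

$$d_p(f)^p\le(1+2^r4^q)\,(4e(f))^{p-q}\,d_q(f)^q.$$

**Proof.** We may assume that $e=e(f)>0$. Put $g_2=\check f$, and let $g_1$ be any closed convex function on $X$. Replacing $g_1$ by $\max\{g_1,g_2\}$ does not increase $|g_1-f|$, so assume $g_1\ge g_2$.

Let $g_i^*(\xi)=\max_{x\in X}\{\xi\cdot x-g_i(x)\}$. The subdifferential $\partial g_i^*(\xi)$ is the set of maximizers. Define

$$P=\{\xi:g_2^*(\xi)>g_1^*(\xi)+4e\},\qquad Z=\partial g_1^*(P).$$

Take $\xi\in P$, $x\in\partial g_1^*(\xi)$ and $y\in\partial g_2^*(\xi)$. The affine function $l(z)=\xi\cdot z-g_1^*(\xi)$ lies below $g_1$. The concave function $l-g_2$ is nonnegative at $x$ and exceeds $4e$ at $y$. At $(x+y)/2$ we therefore have $g_1-g_2>2e$, and hence $g_1-f>e$. Subdifferentials of finite convex functions add, so Theorem A.1 gives

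$$|Z|\le|\partial(g_1^*+g_2^*)(P)|\le2^r|\{g_1-f>e\}|\le2^re^{-q}\|g_1-f\|_q^q.$$

Let $g$ be the supremum of the affine minorants of $\min\{g_1,g_2+4e\}$. Then $g_2\le g\le g_2+4e$, so $|g-f|\le4e$.

At an interior point $x\notin Z$, a supporting affine function of $g_1$ has slope outside $P$. It thus lies below $g_2+4e$, and so $g(x)=g_1(x)$. Consequently,

$$\|g-f\|_p^p\le(4e)^{p-q}\|g_1-f\|_q^q+(4e)^p|Z|.$$

Insert the bound on $|Z|$ and take the infimum over $g_1$. □

**Theorem 4.1 (from violation probability to distance).** *Let Assumption S hold, and let $f\in C^2(X)$ satisfy $\|\nabla^2f\|\le M$ on $X$. Then, in either scheme and for every $1\le p\le\infty$,*

$$d_p(f)\le CM\,V(f)^\alpha.$$

**Proof.** By scaling, let $M=1$, so that $\kappa_f\le1$. We first show that

$$K=\int_X\kappa_f^q\le CV(f).\tag{4.1}$$

In the matrix scheme this follows from $\kappa_f\le1_{\{\kappa_f>0\}}$.

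In the directional scheme, suppose that $\kappa_f(x)>0$, and let $\vartheta$ be the angle between $\ell$ and a lowest eigenvector of $\nabla^2f(x)$. Then

$$\ell\cdot\nabla^2f(x)\ell\le-\kappa_f(x)\cos^2\vartheta+\sin^2\vartheta.$$

The constraint thus fails when $\tan^2\vartheta<\kappa_f(x)$. This event has probability at least $c\kappa_f(x)^m\ge c\kappa_f(x)^q$, which proves (4.1).

For $p\le q$, Theorem 3.1 gives $d_p\le Cd_q\le CK^{1/q}$. For $p=\infty$, Lemma 4.1 gives $d_\infty\le e(f)\le CK^{1/(q+m)}$. For $q<p<\infty$, Lemma 4.2 combines the two into $d_p^p\le CK^{(p+m)/(q+m)}$. These are the exponents in (2.1). □

## 5. Rates of convergence of estimators

*Exact risk minimizers*

**Theorem 5.1 (upper bound).** *Under Assumptions M and S, in either scheme and for $1\le p\le\infty$,*

$$E\,d_p(H(\cdot,\beta^t))\le CM(n/t)^\alpha.$$

**Proof.** Theorem A.2 gives $EV(H(\cdot,\beta^t))\le(n+1)/(t+1)$. Apply Theorem 4.1 and Jensen's inequality, noting that $\alpha\le1$. □

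*Stochastic quasigradient iterates and Cesàro averages*

Procedure (3.17) of Ermoliev, Keyzer and Norkin (2002) projects onto the current sampled set at every step. Its iterates are therefore covered by the following corollary, whatever their distance from the optimum.

**Corollary 5.1 (feasible sequences and their averages).** *Let Assumptions M(a), M(b) and S hold, and use the directional scheme. Let $b^i\in B^i$ be arbitrary random points, and put $\eta_i=(n/i)\log(3+i/n)$. Then $E\,d_p(H(\cdot,b^i))\le CM\eta_i^\alpha$. For deterministic weights $\rho_i>0$, the average $\bar b^t=\sum_{i\le t}\rho_ib^i/\sum_{i\le t}\rho_i$ satisfies*

$$E\,d_p(H(\cdot,\bar b^t))\le CM\sum_{i\le t}\rho_i\eta_i^\alpha\Big/\sum_{i\le t}\rho_i.$$

**Proof.** Each directional constraint is a homogeneous linear inequality in $\beta$. Integrating the tail bound of Theorem A.3 gives $EV(H(\cdot,b^i))\le C\eta_i$ for $i\ge n$, and for $i<n$ this is trivial. Theorem 4.1 and Jensen's inequality yield the first claim. The second follows because $d_p$ is a convex functional. □

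*Sharpness*

**Theorem 5.2 (lower bound).** *Let Assumption S hold, and fix a scheme and $1\le p\le\infty$. For all $t\ge n\ge2$ and $M>0$ there is a model satisfying Assumption M, with smooth functions $h_j$ and a quadratic risk $F(\beta)=\int_X(y(x)-H(x,\beta))^2dx$, such that*

$$P\{d_p(H(\cdot,\beta^t))\ge cM(n/t)^\alpha\}\ge\tfrac12.$$

**Proof.** It suffices to construct a model with Hessian bounded by $C$ and then rescale it.

*Step 1: the model.* Place the origin inside $X$, and choose $a>0$ such that $[-2a,2a]\times\{|x_\perp|\le a\}\subset X$. Let $k=n-1$ and $0<\varepsilon\le1$. Put

$$(\gamma,\lambda)=(1,\varepsilon)\ \text{ if }q=1,\qquad(\gamma,\lambda)=(\varepsilon,1)\ \text{ if }q>1.$$

Take disjoint open intervals $I_1,\dots,I_k\subset[-a,a]$ of length $2a\lambda/k$. Let $\varphi_j$ be smooth, with values in $[0,1]$, support in $I_j$ and integral $a\lambda/k$. Define $u_j$ by $u_j''=-\gamma\varphi_j$ and $u_j(\pm D)=0$. The Green function of $[-D,D]$ shows that, on this interval,

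$$u_j(x_1)\asymp(\varepsilon/k)(D-|x_1|),\qquad|u_j'|\le C\varepsilon/k.\tag{5.1}$$

Set $h_j(x)=\chi(x_\perp)u_j(x_1)$ for $j\le k$, together with $A=[0,1]^k\times\{1\}$ and $y=\sum_{j\le n}h_j$. We use two designs for $\chi$ and $h_n$.

- In the *wide design*, $\chi=1$ and $h_n=|x_\perp|^2$. We put $\bar m=0$.
- In the *thin design*, $\chi(x_\perp)=\chi_0(x_\perp/w)$ with $w=C_0\sqrt\varepsilon$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. Further, $h_n=|x_\perp|^2/\psi(x_1)$ with $\psi(x_1)=2D^2-x_1^2$. We put $\bar m=m$.

In the thin design, for unit $\ell$ and $x\in X$,

$$\ell\cdot\nabla^2h_n\ell=\frac2\psi\Big|\ell_\perp-\frac{\psi'}\psi\ell_1x_\perp\Big|^2+\frac2{\psi^2}|x_\perp|^2\ell_1^2\ge c\,(|\ell_\perp|^2+|x_\perp|^2\ell_1^2).$$

The terms of $\ell\cdot\nabla^2H\ell$ that contain derivatives of $\chi$ vanish unless $|x_\perp|\ge w$. By (5.1), their absolute value is at most $C\varepsilon w^{-2}(|\ell_\perp|^2+w^2\ell_1^2)$. For a sufficiently large constant $C_0$, they are absorbed by half of the last lower bound. In both designs we thus have $\|\nabla^2H\|\le C$ on $X\times A$ and

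$$\ell\cdot\nabla^2H(x,\beta)\ell\ge c_1|\ell_\perp|^2-\gamma\chi(x_\perp)\sum_{j\le k}\beta_j\varphi_j(x_1).\tag{5.2}$$

Since $h_n$ is convex and $h_1,\dots,h_k$ are linearly independent, Assumption M holds.

*Step 2: the estimator.* Say that a draw $(x,\ell)$ *hits* $j$ if $x_1\in I_j$ and $\chi(x_\perp)>0$. When $q>1$, which occurs only in the directional scheme, require also that $c_1|\ell_\perp|^2<\gamma$. In all cases a draw hits $j$ with probability at most $C\varepsilon^{q+\bar m}/k$.

Let $N$ be the number of indices hit by the $t$ draws. Define $\beta^0\in A$ by setting $\beta_j^0=0$ for these indices and $\beta_j^0=1$ for the others. By (5.2), $\beta^0\in B^t$, so $F(\beta^t)\le F(\beta^0)$. By (5.1),

$$F(\beta)^{1/2}\asymp\frac\varepsilon k\,\big\|\chi(x_\perp)(D-|x_1|)\big\|_2\sum_{j\le k}(1-\beta_j)\qquad(\beta\in A).$$

It follows that

$$E\sum_{j\le k}(1-\beta_j^t)\le C\,EN\le Ct\varepsilon^{q+\bar m}.$$

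Choose $\varepsilon^{q+\bar m}=c_2k/t$, with $c_2\le1$ so small that the right side is at most $k/4$. By Markov's inequality, $\sum_{j\le k}\beta_j^t\ge k/2$ with probability at least $\frac12$.

*Step 3: the distance.* Assume that this event occurs. Fix a smooth $\zeta\ge0$ that is supported in $(-2a,2a)$ and equals one on $[-a,a]$. Let $w_0=a$ in the wide design, and $w_0=c_3\sqrt\varepsilon$ with $c_3$ small in the thin design.

In the wide design $\partial_1^2h_n=0$, and in the thin design $\partial_1^2h_n\le C|x_\perp|^2$. For $|x_\perp|\le w_0$ we have $\chi=1$, and therefore

$$\int\zeta''(x_1)H(x,\beta^t)dx_1=\int\zeta\,\partial_1^2h_n\,dx_1-\frac{a\varepsilon}k\sum_{j\le k}\beta_j^t\le-\frac{a\varepsilon}4.$$

For convex $g$, the integral $\int\zeta''g\,dx_1$ is nonnegative. Thus $H-g$ has $L^p$ norm at least $c\varepsilon$ on each of these segments, and

$$d_p(H(\cdot,\beta^t))\ge c\,\varepsilon\,w_0^{2m/p}\ge c\,(n/t)^{(1+\bar m/p)/(q+\bar m)}.$$

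The two designs give the two terms of (2.1). □

The construction also shows that, for $r\ge2$, inequality (3.2) admits no gain of integrability of Sobolev type. Take the thin design with $k=1$, $(\gamma,\lambda)=(\varepsilon,1)$ and $\beta_1=1$. Then $\|\kappa_H\|_p\le C\varepsilon^{1+m/p}$ by (5.2), while Step 3 gives $d_{p_1}(H)\ge c\varepsilon^{1+m/p_1}$. Hence $d_p$ cannot be replaced by $d_{p_1}$ for any $p_1>p$.

## 6. Conclusion

The distance from a function to the convex functions is controlled, in every $L^p$ norm, by its negative curvature in the same norm. For forms with Hessian bounded by $M$, it follows that order $n(M/\varepsilon)^{1/\alpha}$ uniformly sampled constraints bring the expected distance below $\varepsilon$. For small $\varepsilon/M$, this order is necessary in the worst case. With two or three regressors, one linear inequality per point achieves the same order as a semidefinite constraint. With four or more it does not.

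Three questions remain. We do not know whether the factor $2^{r/p}$ in (3.2) can be replaced by a polynomial in $r$, or whether the logarithm in Corollary 5.1 is needed for stochastic quasigradient iterates. Also, the models in Theorem 5.2 depend on $n$ and $t$, so particular families, such as polynomials or splines, may allow faster rates.

## Appendix: Results quoted from the literature

**Theorem A.1 (superadditivity of the Monge–Ampère measure; Figalli, 2017, chapter 2).** *For finite convex functions $u,v$ on $R^r$ and a Borel set $P$,*
$$|\partial(u+v)(P)|\ge|\partial u(P)|+|\partial v(P)|.\ ◊$$

**Theorem A.2 (expected violation; Calafiore and Campi, 2005, proof of Theorem 1, in epigraph form).** *Minimize a continuous convex function over a compact convex subset of $R^n$, subject to $t$ independent and identically distributed closed convex constraints. Suppose that every finite sample gives a feasible problem with a unique solution. Then the solution violates a further independent constraint with probability at most $(n+1)/(t+1)$.* ◊

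**Theorem A.3 (uniform violation; Blumer et al., 1989, applied to half-spaces).** *Draw $t\ge n$ homogeneous linear inequalities in $\beta\in R^n$ independently from one distribution. The probability that some $\beta$ satisfies all of them and has violation probability above $\eta$ is at most $2(2et/n)^n2^{-\eta t/2}$.* ◊
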